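\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,tabularx}
\usepackage[numbers]{natbib}

\renewcommand{\P}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\calA}{\mathcal{A}}
\newcommand{\calC}{\mathcal{C}}
\newcommand{\calE}{\mathcal{E}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\calH}{\mathcal{H}}
\newcommand{\calK}{\mathcal{K}}
\newcommand{\calN}{\mathcal{N}}
\newcommand{\calT}{\mathcal{T}}
\newcommand{\wh}[1]{\widehat{#1}}
\newcommand{\wt}[1]{\widetilde{#1}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{ass}{Assumption}
\theoremstyle{remark}
\newtheorem{rmk}[theorem]{Remark}

\title{Inference on Optimal Policy Values in Adaptive Experiments\\ When Only One Optimal Policy Is Explored}
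\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We construct an asymptotically normal estimator for the value of the best policy in a class, and for its improvement over a baseline, from contextual bandit data. Whitehouse, Brunskill, and Syrgkanis obtained such an estimator when every action has propensity at least of order $t^{-\alpha}$, every policy contrast has variance at least of order $t^{\alpha}$, and these variances can be estimated consistently. We remove all three requirements. We ask only that the baseline and one optimal policy be explored at rate $t^{-\alpha}$ in most rounds. Other actions may have propensity zero, and the optimal policy need not be unique. Our intervals have width $O_\P(n^{(\alpha-1)/2})$, and they shorten automatically, down to $n^{-1/2}$, when the nearly optimal policies are well explored. The main tool is a self-normalized regret bound. This solves the problem, left open by those authors, of inference on the optimal value under decaying propensities. We also show that their estimator has to be changed for this purpose: for every $\alpha\in(0,1)$, its coverage can tend to zero under $\epsilon$-greedy logging. Finally, under a margin condition with exponent $\nu$ and logging that favors the optimal actions, our width is $n^{-\min\{1/2,\,(1-\alpha)/(2-\nu)\}}$ up to logarithms, and we prove a matching lower bound.
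\end{abstract}

\section{Introduction}

Adaptive experiments are designed to stop spending samples on poor treatments. Once such an experiment has ended, an analyst often wants to know how much could be gained by replacing a baseline $q$ with the best policy in a class $\Pi$. This gain is the \emph{value of policy improvement} (VPI),
\[
\theta^\ast:=V^\ast-V(q),\qquad V^\ast:=\max_{\pi\in\Pi}V(\pi),\qquad V(\pi):=\E\Big[\sum_{a\in\calA}\pi(a\mid X)Y(a)\Big].
\]
The choice $q\equiv0$ gives the optimal value itself. Inference is difficult because the observations are dependent, the propensities $p_t$ may vanish, and the maximum is not differentiable when several policies attain it.

Whitehouse, Brunskill, and Syrgkanis \cite{wbs} gave an asymptotically normal estimator of $\theta^\ast$ that needs neither a unique optimal policy nor a margin condition. Their main result (Theorem 4.1 there) assumes, for some $\alpha\in[0,1)$,
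\begin{equation}\label{eq:wbs}
\min_a p_t(a\mid X_t)\asymp t^{-\alpha}\qquad\text{and}\qquad \inf_{\pi\in\Pi}\sigma_t^2(\pi)\gtrsim t^{\alpha}.
\end{equation}
Here $\sigma_t^2(\pi)$ is the variance, given the past, of the inverse propensity weighted (IPW) estimate of $V(\pi)-V(q)$ in round $t$. The theorem also takes almost surely consistent variance estimates as input. These are constructed in \cite{wbs} when the logging policies have bounded pseudo-dimension.

The first condition in \eqref{eq:wbs} forbids the experiment from abandoning any treatment. The second says that every policy is as hard to evaluate as the propensity floor permits. For the optimal value with $\alpha>0$, it fails when the bandit does its job, since a policy that is played often has bounded variance. Inference on $V^\ast$ is therefore left open in \cite[Section 8]{wbs}, where it is suggested that the same estimator should work once a self-normalized regret bound is found. Our goal is a central limit theorem that needs neither condition, with intervals that benefit when the bandit exploits successfully.

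\subsection{Our Contributions}

\begin{itemize}
\item \textbf{Normal inference when one optimal policy is explored.} Theorem~\ref{thm:clt} replaces \eqref{eq:wbs} by a one-sided condition on the baseline and a single unknown optimal policy. It needs no positivity, no lower bound on any variance, no consistent variance estimate, and no restriction on the complexity of the logging rule. The width is $O_\P(n^{(\alpha-1)/2})$, as in \cite{wbs}.

\item \textbf{Self-normalized regret and adaptive width.} Theorem~\ref{thm:regret} shows that our cumulative regret is negligible on a scale computed from the realized propensities. Up to logarithms, the width is then at most the largest standard error among the policies that cannot be told apart from an optimal one (Theorem~\ref{thm:width}). This yields root-$n$ intervals for $V^\ast$ under decaying exploration (Corollary~\ref{cor:rates}).

\item \textbf{Limits on inference.} Theorem~\ref{thm:fail} shows that without the variance bound in \eqref{eq:wbs}, the interval of \cite{wbs} can have coverage tending to zero. Theorem~\ref{thm:lower} shows that the exponent in Corollary~\ref{cor:rates} cannot be improved, even by intervals that are only pointwise valid.
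\end{itemize}

The main obstacle is the following. Regret that is negligible for inference is usually obtained by comparing the learned policy with a \emph{nearby} optimal policy, so that most of the noise cancels. In our setting that neighbor may never have been explored, while the explored optimal policy may be far away. We overcome this by keeping only policies that have been explored adequately at \emph{every} past time. These sets decrease, and a compactness argument then places, near each candidate, an almost exactly optimal policy that stays explored to the end.

\section{Related Work}

Table~\ref{tab:related} summarizes the closest results.

\begin{table}[h]
\centering\small
\caption{Results for adaptively collected data.}\label{tab:related}
\begin{tabularx}{\textwidth}{@{}llX@{}}
\toprule
Work & Result & Key assumptions\\
\midrule
Shen et al.\ \cite{shen} & Normal estimator of the optimal value & Linear outcomes, no ties, all actions explored at a rate $\gg t^{-1/2}$\\
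Jin et al.\ \cite{jin} & Regret bound & Optimal policy explored\\
Whitehouse et al.\ \cite{wbs} & Normal estimator of $\theta^\ast$ & Both conditions in \eqref{eq:wbs}, consistent variance estimates\\
\textbf{This paper} & Normal estimator of $\theta^\ast$ and $V^\ast$ & Baseline and one optimal policy explored in most rounds\\
\bottomrule
\end{tabularx}
\end{table}

\paragraph{Inference on Optimal Values}
Learning a policy on the past, evaluating it on the next sample, and weighting by inverse standard deviations is the method of Luedtke and van der Laan \cite{lvdl}. Luedtke and Chambaz \cite{lc} showed that localization gives regret $o_\P(n^{-1/2})$ for i.i.d.\ data. Both ideas were carried to bandit data in \cite{wbs}. We keep that framework, including its geometric refitting schedule. Earlier results for adaptive designs \cite{chambaz,shen} exclude ties. Ma, Cai, and Wei \cite{ma} study the tradeoff between regret and interval length for linear functionals when the analyst chooses the design. Our lower bound iterates the two-point argument from the theory of adaptive confidence intervals \cite{cailow}.

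\paragraph{Off-Policy Evaluation}
Martingale central limit theorems for fixed targets appear in \cite{hadad,zhan,bibaut,guo}. They do not involve the bias from learning a policy. We stabilize the realized quadratic variation with an exponential moving average of squared residuals, a familiar estimate from volatility forecasting. Filling a variance deficit with independent noise is a classical device in martingale limit theory; see, e.g., \cite{bolthausen}.

\paragraph{Policy Learning Without Uniform Overlap}
Jin et al.\ \cite{jin} showed that pessimism makes regret depend only on how well an optimal policy is explored. Girard et al.\ \cite{girard} prove a self-normalized maximal inequality and obtain fast rates under an error bound condition. Without such a condition, these bounds are at least of the order of the standard error, whereas normal inference needs a smaller order. Our screening step is standard elimination by confidence bounds, as used for finite classes by Molitor \cite{molitor}. Choosing the first hypothesis in a list that the data do not reject goes back to Cover \cite{cover}. Our chaining argument truncates at each level, in the spirit of Ossiander \cite{ossiander}. The harmonic sum that bounds our number of policy switches is borrowed from randomized paging \cite{fiat}.

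\section{Background and Notation}

\paragraph{Assumptions on the Data}
The treatment set $\calA$ is finite, $\Pi$ is a class of deterministic policies, and $q(a\mid x)$ is a known function with values in $[0,1]$. We write $\pi(a\mid x):=\1\{\pi(x)=a\}$ and $\Reg(\pi):=V^\ast-V(\pi)$, and we let $\Pi^\ast$ be the set of optimal policies. The history through round $t$ is $\calF_t$.

\begin{ass}\label{ass:data}
The units $(X_t,\{Y_t(a)\}_{a\in\calA})$, $t\ge1$, are i.i.d., and $Y_t(a)\in[0,1]$. The kernel $p_t$ is $\calF_{t-1}$-measurable. Given $X_t$ and $\calF_{t-1}$, the action $A_t$ is drawn from $p_t(\cdot\mid X_t)$, independently of the potential outcomes and of all later units. We observe $X_t$, $A_t$, $Y_t=Y_t(A_t)$, and the vector $p_t(\cdot\mid X_t)$.
\end{ass}

\begin{ass}\label{ass:vc}
The sets $\{x:\pi(x)\ne\rho(x)\}$, $\pi,\rho\in\Pi$, form a class of finite VC dimension.
\end{ass}

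As in \cite{wbs}, the distribution and the logging rule are fixed while $n\to\infty$, and we take suprema over $\Pi$ and selections from it to be measurable. We put $d(\pi,\rho):=\P(\pi(X)\ne\rho(X))$. The symbol $\wt O_\P$ hides powers of $\log n$.

\paragraph{Assumption on Exploration}
For $f\in\Pi\cup\{q\}$, define its inverse propensity and its truncated IPW score by
\[
R_t(f):=1\vee\max_{a}\frac{f(a\mid X_t)}{p_t(a\mid X_t)}\in[1,\infty],\qquad
\wt Y_t(f;k):=\frac{f(A_t\mid X_t)}{p_t(A_t\mid X_t)}\,Y_t\,\1\{R_t(f)\le k\},
\]
where $0/0=0$. Fix $\alpha\in[0,1)$ and let $H(u):=u^{(1+\alpha)/2}/\log^4(eu)$. For an integer $m\ge1$, set
\begin{equation}\label{eq:explored}
\calE_t(m):=\Big\{f\in\Pi\cup\{q\}:\ \#\{s\le u:R_s(f)>mu^\alpha\}\le mH(u)\ \text{ for all }u\le t\Big\}.
\end{equation}
These sets decrease in $t$ and increase in $m$.

\begin{ass}\label{ass:cover}
Almost surely, there are an integer $m$ and a policy $\pi^\ast\in\Pi^\ast$ such that $\pi^\ast$ and $q$ belong to $\calE_t(m)$ for all $t$.
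\end{ass}

Both $m$ and $\pi^\ast$ are unknown and may depend on the sample path. The condition on $q$ is vacuous when $q\equiv0$. The condition on $\pi^\ast$ holds if $p_t(\pi^\ast(X_t)\mid X_t)\ge ct^{-\alpha}$ for all large $t$. Hence the hypotheses of \cite[Theorem 4.1]{wbs}, under which $V^\ast$ is attained, imply Assumptions~\ref{ass:data}--\ref{ass:cover}. The condition on $\pi^\ast$ also holds if, almost surely,
\[
\sum_{s\le t}\{1-p_s(\pi^\ast(X_s)\mid X_s)\}=O(t^\zeta)\qquad\text{for some }\zeta<(1+\alpha)/2,
\]
since then only $O(t^\zeta)$ rounds have $R_s(\pi^\ast)>2$. Thus deterministic algorithms and untempered Thompson sampling are allowed whenever they settle on one optimal policy at such a rate.

\section{An Estimator That Needs One Explored Optimal Policy}\label{sec:estimator}

The estimator first discards policies that are clearly suboptimal or poorly explored. It then tracks how large the inverse propensities of the remaining policies are, learns a policy with matching weights, and evaluates that policy on fresh data. Throughout, $n$ is large and
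\[
L:=\log n,\qquad b:=\lceil n/L^2\rceil,\qquad K:=\sqrt n/L^2,\qquad \eta:=\sqrt n/L,\qquad N:=n-2b.
\]

\paragraph{Step 1: Screening.}
For $f\in\Pi\cup\{q\}$, let
\[
r(f):=2|\calA|\min_{k\in\{1,\dots,b\}}\Big\{\frac1b\sum_{s\le b}\min\Big(\frac{R_s(f)}{k},1\Big)+\frac{kL^2}{b}\Big\},
\]
and let $\wh V(f):=b^{-1}\sum_{s\le b}\wt Y_s(f;k)$ at the smallest minimizing $k$. Put $\ell:=\max_{\pi\in\Pi}\{\wh V(\pi)-r(\pi)\}$, and call $\pi\in\Pi$ \emph{plausible} if $\wh V(\pi)+r(\pi)\ge\ell$. Let $\wh m$ be the least $m$ for which $\calE_b(m)$ contains a plausible policy.

Plausibility and membership in $\calE_b(m)$ depend only on the labeling $(\pi(X_1),\dots,\pi(X_b))$. Let $\wh\Pi_b$ contain one representative of each labeling given by a plausible policy in $\calE_b(\wh m)$. The \emph{candidates} at time $t\ge b$ are
\[
\wh\Pi_t:=\wh\Pi_b\cap\calE_t(\wh m+1).
\]
Let $\wt\theta$ be the projection of $\ell-\wh V(q)$ onto $[-|\calA|,1]$.

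\paragraph{Step 2: The scale.}
Let $\psi(u):=u\log^3(e+u)$ and $\phi(R,B):=\psi(\min\{R/B,\,K/\sqrt B\})$. Put $B_b:=1$. For $b<t\le n$, let $B_t$ be the smallest power of two $B\ge B_{t-1}$ such that
\begin{equation}\label{eq:test}
\sum_{s=t-b}^{t-1}\phi(R_s(f),B)\le b\qquad\text{for all }f\in\wh\Pi_{t-1}\cup\{q\}.
\end{equation}
Put $B_{n+1}:=B_n$. Write $w_t:=B_t^{-1/2}$ and $\wt Y_t(f):=\wt Y_t(f;K\sqrt{B_t})$.

\paragraph{Step 3: Learning.}
Let $\calT:=\{2b,4b,8b,\dots\}\cap[1,n)$, and let $F_\tau(\pi):=\sum_{s=b+1}^\tau w_s\wt Y_s(\pi)$ for $\tau\in\calT$. For $\tau<t\le\min(2\tau,n)$, choose
\[
\wh\pi_t\in\arg\max_{\pi\in\wh\Pi_{t-1}}\big\lfloor F_\tau(\pi)/\eta\big\rfloor .
\]
Ties are broken by a single uniformly random ordering of $\wh\Pi_b$, drawn by the analyst. If $\wh\Pi_{t-1}$ is empty, use a fixed element of $\Pi$.

\paragraph{Step 4: Evaluation.}
For $2b<t\le n$, let $\Gamma_t:=\wt Y_t(\wh\pi_t)-\wt Y_t(q)$ and $U_t:=(\Gamma_t-\wt\theta)^2$. Fix $\kappa\in[0,1]$ and set
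\begin{equation}\label{eq:ewma}
\wh\sigma_{2b+1}^2:=n,\qquad \wh\sigma_{t+1}^2:=\max\big\{(1-1/b)\,\wh\sigma_t^2+U_t/b,\ \kappa B_{t+1}\big\}.
\end{equation}
If the floor $\kappa B_{t+1}$ never binds, put $\upsilon_n:=0$. Otherwise put $\upsilon_n:=(N-\sum_tU_t/\wh\sigma_t^2)_+$. Here and below, $\sum_t$ and $\max_t$ range over $2b<t\le n$. With an independent $G\sim\calN(0,1)$, the estimate and its standard error are
\[
\wh\theta_n:=\frac{\sum_t\wh\sigma_t^{-1}\Gamma_t+\sqrt{\upsilon_n}\,G}{\sum_t\wh\sigma_t^{-1}},\qquad
\wh s_n:=\frac{\sqrt N}{\sum_t\wh\sigma_t^{-1}}.
\]

We can now state the main result.

\begin{theorem}\label{thm:clt}
Suppose Assumptions~\ref{ass:data}--\ref{ass:cover} hold, and let $\kappa\in(0,1]$ be arbitrary. Then
\[
\frac{\wh\theta_n-\theta^\ast}{\wh s_n}\Rightarrow\calN(0,1),\qquad \wh s_n^2=O_\P(B_n/n),\qquad B_n=O_\P(n^\alpha).
\]
In particular, $\wh\theta_n\pm z_{1-\gamma/2}\wh s_n$ has asymptotic coverage $1-\gamma$ and width $O_\P(n^{(\alpha-1)/2})$. The same conclusions hold for $\kappa=0$ provided that
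\begin{equation}\label{eq:V}
\max_t B_t/\wh\sigma_t^2=O_\P(1).
\end{equation}
\end{theorem}

The full proof is in Appendix~\ref{app:clt}.

\begin{proof}[Proof Sketch]
The studentized error is the sum of a martingale, a truncation bias, and a weighted regret. Since $\wh\sigma_t^{-1}$ is at most of order $w_t$, Theorem~\ref{thm:regret} below makes the regret negligible. The test \eqref{eq:test} controls the truncation bias of each candidate, and random tie-breaking ensures that $\wh\pi_t$ changes rarely enough to inherit this control. Finally, taking logarithms in \eqref{eq:ewma} and telescoping gives $\sum_tU_t/\wh\sigma_t^2+\upsilon_n=N(1+o_\P(1))$, whether or not $\wh\sigma_t$ estimates anything consistently. A martingale central limit theorem then applies.
\end{proof}

\subsection{The Width of the Interval}

The bound $B_n=O_\P(n^\alpha)$ is a worst case. To refine it, let $s_n(f):=n^{-1}\{\sum_{t\le n}R_t(f)\}^{1/2}$ be the usual proxy for the standard error of the plain IPW estimate of $V(f)$. The policies that are hard to tell from an optimal one are
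\[
\calK_n:=\Big\{\pi\in\Pi:\ \Reg(\pi)\le L^4\big(s_n(\pi)+\min_{\pi^\ast\in\Pi^\ast}s_n(\pi^\ast)\big)\Big\}.
\]
For $M\ge1$, let $\Xi_n(M):=\sup_{f\in\calK_n\cup\{q\}}n^{-1}\sum_{t\le n}R_t(f)\1\{R_t(f)>M\}$.

\begin{theorem}\label{thm:width}
In the setting of Theorem~\ref{thm:clt}, with probability tending to one,
\[
B_n\le\inf_{M\ge1}\big\{8M+4L^5\,\Xi_n(M)\big\}.
\]
In particular, $\wh s_n=O_\P\big(L^{5/2}\sup_{f\in\calK_n\cup\{q\}}s_n(f)\big)$.
\end{theorem}

The next corollary treats a bandit that explores at rate $t^{-\alpha}$ and mostly plays optimal actions.

\begin{corollary}\label{cor:rates}
In the setting of Theorem~\ref{thm:clt}, let $q\equiv0$ and $\min_ap_t(a\mid X_t)\ge ct^{-\alpha}$. For a constant $M\ge1$, put $J_n:=\max_{\pi^\ast\in\Pi^\ast}\#\{t\le n:R_t(\pi^\ast)>M\}$.
\begin{enumerate}
\item If $\Pi$ is finite and $J_n=O_\P(n^\zeta)$ for some $\zeta<1-\alpha$, then $B_n=O_\P(1)$ and $\wh s_n=O_\P(n^{-1/2})$.
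\item Suppose that for some $\nu\in(0,1]$ and $C<\infty$, every $\pi\in\Pi$ satisfies
\begin{equation}\label{eq:margin}
d(\pi,\pi^\ast)\le C\,\Reg(\pi)^\nu\quad\text{for some }\pi^\ast\in\Pi^\ast.
\end{equation}
Let $\varrho_n:=n^{-\min\{1/2,\,(1-\alpha)/(2-\nu)\}}$, and suppose $J_n=\wt O_\P(n\varrho_n^\nu)$. Then $\wh s_n=\wt O_\P(\varrho_n)$. If $\alpha<\nu/2$, then $B_n=O_\P(1)$ and $\wh s_n=O_\P(n^{-1/2})$.
\end{enumerate}
\end{corollary}

The estimator does not use $\nu$, and it remains valid when \eqref{eq:margin} fails. When the optimal policy is unique, the condition on $J_n$ in the second part holds for $\epsilon_t$-greedy logging around any learner in $\Pi$ with expected regret $\wt O(\varrho_t)$. This follows from \eqref{eq:margin} and Jensen's inequality, with $M=|\calA|$.

\subsection{Dispensing With the Added Noise}

When $\kappa=0$, the term $\sqrt{\upsilon_n}G$ vanishes. This choice is allowed both in the setting of \cite{wbs} and in the root-$n$ regime.

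\begin{prop}\label{prop:nonoise}
Suppose Assumptions~\ref{ass:data}--\ref{ass:cover} hold and $\kappa=0$. Then \eqref{eq:V} holds in each of the following cases.
\begin{enumerate}
\item $\min_ap_t(a\mid X_t)\ge ct^{-\alpha}$ and $\sigma_t^2(\pi)\ge ct^\alpha$ for all $t$ and $\pi\in\Pi$, where $c>0$.
\item $q\equiv0$, $\Var(Y(a)\mid X)\ge c>0$ for all $a$, and $B_n=O_\P(1)$.
\end{enumerate}
In the first case, suppose also that, almost surely, $t^{-\alpha}\sigma_t^2(\pi)\to v$ as $t\to\infty$ and $\Reg(\pi)\to0$ jointly. Then $\wh s_n=(1+o_\P(1))(1-\alpha/2)\sqrt v\,n^{(\alpha-1)/2}$.
\end{prop}

The last expression is asymptotic to $\sqrt n/\sum_{t\le n}(vt^\alpha)^{-1/2}$, the standard error in \cite{wbs}. In that case the added generality costs nothing, even in the leading constant. Theorem~\ref{thm:width}, Corollary~\ref{cor:rates}, and Proposition~\ref{prop:nonoise} are proved in Appendix~\ref{app:width}.

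\begin{rmk}
For $\kappa>0$, one may always set $G=0$ and use $z_{1-\gamma/4}$ in place of $z_{1-\gamma/2}$. By the symmetry of $G$, deleting it at most doubles the probability that the studentized error exceeds a given level in absolute value. The resulting interval therefore has asymptotic coverage at least $1-\gamma$.
\end{rmk}

\section{Self-Normalized Regret}\label{sec:regret}

The regret bound of \cite{wbs} is stated on the deterministic scale $t^{(\alpha-1)/2}$. Ours is stated on the observed scale $\sqrt{B_t/n}$, which can be polynomially smaller.

\begin{theorem}\label{thm:regret}
Under Assumptions~\ref{ass:data}--\ref{ass:cover},
\[
\frac1n\sum_{t=2b+1}^n\frac{\Reg(\wh\pi_t)}{\sqrt{B_t/n}}=o_\P(1).
\]
\end{theorem}

The full proof is in Appendix~\ref{app:regret}.

\begin{proof}[Proof Sketch]
There are two ingredients.
\begin{itemize}
\item \emph{A nearby comparator.} Split $\Pi$ into finitely many small cells. The least regret in the intersection of a cell with $\calE_t(m)$ is nondecreasing in $t$. It is therefore either always zero or eventually bounded away from zero. Screening removes the cells of the second kind. So every candidate is close to a policy with negligible regret that is still a candidate at time $n$.
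\item \emph{A localized bound.} The logarithmic factor in $\psi$ prevents the variance of a candidate from concentrating on a small fraction of the rounds. Hence the noise in $F_\tau(\pi)-F_\tau(\rho)$ is a small multiple of $\sqrt\tau$, up to a negligible remainder, uniformly over nearby candidates.
\end{itemize}
Comparing $\wh\pi_t$ with its comparator and summing over epochs gives the result.
\end{proof}

\section{Limits on Inference for the Optimal Value}\label{sec:limits}

We first show that no sharper analysis can remove the variance bound from \cite[Theorem 4.1]{wbs} while keeping the estimator.

\begin{theorem}\label{thm:fail}
Let $\alpha\in(0,1)$ and $q\equiv0$. There is an instance with a unique optimal policy and $\epsilon_t$-greedy logging that satisfies every assumption of \cite[Theorem 4.1]{wbs} except the variance bound in \eqref{eq:wbs}, and on which the coverage of the interval in that theorem tends to zero. This holds for all variance estimates permitted there, including the true variances.
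\end{theorem}

One might also hope for a width governed by the optimal policy alone, rather than by all of $\calK_n$. This is impossible unless the analyst knows in advance how well that policy is explored.

\begin{theorem}\label{thm:lower}
Let $\nu\in(0,1]$, $\alpha\in[\nu/2,1)$, and $\gamma<1/2$. There are a class satisfying Assumption~\ref{ass:vc}, a non-adaptive logging rule with $p_t\ge t^{-\alpha}/2$, and a family of distributions $\{P_\omega\}$, each satisfying \eqref{eq:margin} with a unique optimal policy, for which the following holds. Let $C_n$ be any intervals, possibly randomized, with
\[
\liminf_{n\to\infty} P_\omega(V^\ast\in C_n)\ge1-\gamma\qquad\text{for every fixed }\omega.
\]
Then there is an $\omega$ at which the propensities of the optimal actions are bounded away from zero, and yet the length of $C_n$ is not $o_\P(n^{-(1-\alpha)/(2-\nu)})$.
\end{theorem}

At such an $\omega$, Corollary~\ref{cor:rates} applies with $J_n=0$. Its exponent is therefore optimal among intervals that are valid under the floor $t^{-\alpha}$, and $\alpha=\nu/2$ is the threshold for root-$n$ width. Both theorems are proved in Appendix~\ref{app:limits}.

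\section{Conclusion}

Asymptotically normal inference on the best value in a VC-type class is possible as soon as one optimal policy is adequately explored. When the nearly optimal policies are well explored, the intervals shorten automatically, at a rate whose exponent is optimal under a margin condition.

Several limitations remain. As in \cite{wbs}, coverage is pointwise in the distribution. Our logarithmic tuning was chosen to keep the proofs short, and we make no claim about finite-sample performance. The estimator enumerates labelings, which takes time exponential in the VC dimension. We also do not know whether exact asymptotic coverage can be achieved without added noise in the full generality of Theorem~\ref{thm:clt}.

\appendix

\section{Notation and Standard Tools}

Constants $C,c>0$ do not depend on $n$ and may change from line to line. ``With high probability'' (w.h.p.) means with probability tending to one. We include the random ordering in $\calF_t$ for $t\ge b$, and we put $\calH_t:=\calF_t\vee\sigma(X_1,X_2,\dots)$. Note that $B_t$, $\wh\pi_t$, and $\wh\sigma_t$ are $\calF_{t-1}$-measurable.

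Let $\mu_t(f):=\sum_af(a\mid X_t)\E[Y_t(a)\mid X_t]$. For $\calH_{t-1}$-measurable $f$ and $k<\infty$, Assumption~\ref{ass:data} gives $0\le\wt Y_t(f;k)\le k$ and
\begin{equation}\label{eq:moments}
\begin{aligned}
\E[\wt Y_t(f;k)\mid\calH_{t-1}]&=\mu_t(f)\1\{R_t(f)\le k\},\\
\E[\wt Y_t(f;k)^2\mid\calH_{t-1}]&\le|\calA|\,R_t(f)\1\{R_t(f)\le k\}.
\end{aligned}
\end{equation}
The factor $|\calA|$ can be dropped for $f\in\Pi$. We abbreviate
\[
\phi_t(f):=\phi(R_t(f),B_t),\qquad \chi_t(f):=\1\{R_t(f)>K\sqrt{B_t}\},
\]
and we let $d_t(\pi,\rho)$ be the fraction of rounds $s\le t$ with $\pi(X_s)\ne\rho(X_s)$. We use four standard facts.

\begin{itemize}
\item[(F1)] \emph{Covering numbers} (\cite[Section 2.6]{vw}; see also \cite[Appendix E]{wbs}). For every distribution $Q$ and $\epsilon\in(0,1]$, the class $\Pi$ has an $\epsilon$-net of size at most $(C/\epsilon)^C$ for the distance $Q(\pi\ne\rho)$. Hence $\Pi$ gives at most $n^C$ labelings of $n$ points. By symmetrization and Dudley's entropy bound, $\sup_f|b^{-1}\sum_{s\le b}\mu_s(f)-V(f)|=O_\P(b^{-1/2})$.

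\item[(F2)] \emph{Relative deviations} \cite[Theorem 5.1]{bbl}. On an event $\Omega$ of probability at least $1-1/n$, we have $d_t\le2d+CL/t$ and $d\le2d_t+CL/t$ for all pairs of policies and all $b\le t\le n$.

\item[(F3)] \emph{Freedman's inequality} \cite{freedman}. Let $M$ be a sum of martingale differences bounded by $k$, with predictable variation $\langle M\rangle$. For $0<\lambda\le1/k$ and $x>0$,
\[
\P\big(|M|>\lambda\langle M\rangle+x/\lambda\big)\le2e^{-x}.
\]
For $S$ such sums and any $v>0$, a union bound and integration give
\[
\E\max_{i\le S}|M_i|\1\{\langle M_i\rangle\le v\}\le C\big(\sqrt{v\log2S}+k\log2S\big).
\]

\item[(F4)] \emph{McLeish's theorem} \cite[Theorem 2.3]{mcleish}. If a martingale difference array satisfies $\E\max_i\zeta_{n,i}^2\to0$ and $\sum_i\zeta_{n,i}^2\to1$ in probability, then $\sum_i\zeta_{n,i}\Rightarrow\calN(0,1)$.
\end{itemize}

\section{Proof of Theorem~\ref{thm:clt}}\label{app:clt}

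We use Theorem~\ref{thm:regret} and Lemmas~\ref{lem:anchor}--\ref{lem:switch}. They are proved in Appendix~\ref{app:regret} and do not involve Step 4. Condition \eqref{eq:V} holds by construction when $\kappa>0$, so we assume it throughout. The bound on $B_n$ is part of Lemma~\ref{lem:scale}.

\paragraph{The quadratic variation.}
Work on the event that $B_t\le L\wh\sigma_t^2$ for all $t$, which holds w.h.p. Let $Q_n:=\sum_tU_t/\wh\sigma_t^2$ and $x_t:=(U_t/\wh\sigma_t^2-1)/b$. Since $U_t\le CK^2B_t$, we have $|x_t|\le CK^2L/b\le C/L$.

By \eqref{eq:ewma}, $\wh\sigma_{t+1}^2\ge\wh\sigma_t^2(1+x_t)$, with equality unless the floor binds. Also $1/(2L)\le\wh\sigma_{n+1}^2\le n^2$, because $1\le B_t\le32K^2$. Therefore $\sum_t\log(1+x_t)\le CL$, and this sum is at least $-CL$ if the floor never binds. Moreover,
\[
\Big|\frac{Q_n-N}{b}-\sum_t\log(1+x_t)\Big|\le\sum_tx_t^2\le\frac CL\cdot\frac{Q_n+N}{b}.
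\]
As $bL=o(N)$, we get $Q_n\le N(1+o(1))$ in all cases, and $Q_n=N(1+o(1))$ if the floor never binds. By the definition of $\upsilon_n$,
\begin{equation}\label{eq:qv}
(Q_n+\upsilon_n)/N\to1\quad\text{in probability.}
\end{equation}

\paragraph{The bias.}
Define
\[
e_t:=\Reg(\wh\pi_t)+\mu_t(\wh\pi_t)\chi_t(\wh\pi_t)-\mu_t(q)\chi_t(q),\qquad \xi_t:=\Gamma_t-\theta^\ast+e_t.
\]
By \eqref{eq:moments}, $\E[\xi_t\mid\calH_{t-1}]=\mu_t(\wh\pi_t)-V(\wh\pi_t)-\mu_t(q)+V(q)$. Since $X_t$ is independent of $\calF_{t-1}$, it follows that $\E[\xi_t\mid\calF_{t-1}]=0$. Theorem~\ref{thm:regret}, Lemma~\ref{lem:switch}, and \eqref{eq:V} give
\begin{equation}\label{eq:bias}
\sum_t|e_t|/\wh\sigma_t=o_\P(\sqrt n).
\end{equation}
In particular, $\sum_te_t^2/\wh\sigma_t^2=o_\P(n)$. Lemma~\ref{lem:anchor} and \eqref{eq:V} give $\sum_t(\wt\theta-\theta^\ast)^2/\wh\sigma_t^2=o_\P(n)$. Since $\xi_t=(\Gamma_t-\wt\theta)+(\wt\theta-\theta^\ast)+e_t$, Minkowski's inequality yields
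\begin{equation}\label{eq:qv2}
\sum_t\xi_t^2/\wh\sigma_t^2=Q_n+o_\P(n).
\end{equation}

\paragraph{Normality.}
Write $G=N^{-1/2}\sum_{i\le N}G_i$ with independent standard normals $G_i$. Consider the $N$ terms $\xi_t\1\{B_t\le L\wh\sigma_t^2\}/(\wh\sigma_t\sqrt N)$, followed by the $N$ terms $\sqrt{\upsilon_n}\,G_i/N$. Together they form a martingale difference array. The first $N$ terms are bounded by $CK\sqrt{L/N}\to0$. The others are bounded by $\max_i|G_i|/\sqrt N$, which tends to zero in mean square. By \eqref{eq:qv} and \eqref{eq:qv2}, the sum of squares tends to one in probability. So the sum is asymptotically standard normal by (F4). By \eqref{eq:bias}, it differs from $(\wh\theta_n-\theta^\ast)/\wh s_n$ by $o_\P(1)$.

\paragraph{The standard error.}
By \eqref{eq:moments}, $\E[U_t/B_t\mid\calH_{t-1}]\le C\{1+\phi_t(\wh\pi_t)+\phi_t(q)\}$. These conditional means sum to $O_\P(n)$ by Lemma~\ref{lem:switch}. Stopping before their sum exceeds a large multiple of $n$ and applying Markov's inequality shows that $\sum_tU_t/B_t=O_\P(n)$. Let
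\begin{equation}\label{eq:unroll}
\bar U_t:=n(1-1/b)^{t-2b-1}+\frac1b\sum_{s=2b+1}^{t-1}(1-1/b)^{t-1-s}U_s.
\end{equation}
Since $B_t$ is nondecreasing, induction gives $\bar U_t\le\wh\sigma_t^2\le\bar U_t+\kappa B_t$. The first term of $\bar U_t$ is at most $1$ for $t>n/2$. Hence $\sum_{t>n/2}\wh\sigma_t^2\le2nB_n+\sum_tU_t=O_\P(nB_n)$. By Jensen's inequality,
\[
\sum_t\wh\sigma_t^{-1}\ge(n/2)^{3/2}\Big(\sum_{t>n/2}\wh\sigma_t^2\Big)^{-1/2},
\]
and so $\wh s_n^2=O_\P(B_n/n)$. \qed

\section{Proof of the Regret Bound}\label{app:regret}

Assumptions~\ref{ass:data}--\ref{ass:cover} are in force. Let $\bar m$ be the least integer for which the property in Assumption~\ref{ass:cover} holds. It is almost surely finite and does not depend on $n$.

\begin{lemma}[Screening]\label{lem:anchor}
\leavevmode
\begin{enumerate}
\item W.h.p., $|\wh V(f)-V(f)|\le r(f)$ for all $f\in\Pi\cup\{q\}$.
\item W.h.p., $\wh m\le\bar m$. Moreover, $\max_{\pi\in\wh\Pi_b}\Reg(\pi)=o_\P(1)$ and $\wt\theta-\theta^\ast=o_\P(1)$.
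\item Fix $\delta>0$. W.h.p., for every $\pi\in\wh\Pi_b$ there is $\pi^\dagger\in\wh\Pi_n$ with $d(\pi,\pi^\dagger)\le\delta$ and $\Reg(\pi^\dagger)\le CL/b$. In particular, $\wh\Pi_n$ is nonempty w.h.p.
\end{enumerate}
\end{lemma}

\begin{proof}
\emph{Part 1.} Condition on all covariates. Apply (F3) with $\lambda=1/k$ and $x=L^2$, and take a union bound over $k\le b$, over $q$, and over the at most $n^C$ labelings. Adding the truncation bias from \eqref{eq:moments}, we find that w.h.p., for all $f$ and $k$,
\[
\Big|\sum_{s\le b}\{\wt Y_s(f;k)-\mu_s(f)\}\Big|\le|\calA|\sum_{s\le b}\min\Big(\frac{R_s(f)}k,1\Big)+kL^2.
\]
At the minimizing $k$, this is at most $br(f)/2$. The remaining error is uniformly $O_\P(b^{-1/2})$ by (F1), whereas $r(f)/2\ge\min_k(1/k+kL^2/b)\ge2L/\sqrt b$. From now on we work on the intersection of the event in Part 1 with $\Omega$.

\emph{Part 2.} Taking $k=\lceil b^{(1+\alpha)/2}\rceil$ shows that every $f\in\calE_b(\bar m)$ has
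\[
r(f)\le\bar r_n:=C(\bar m+L^2)\,b^{(\alpha-1)/2},
\]
and $\bar r_n\to0$ almost surely. The policy $\pi^\ast$ of Assumption~\ref{ass:cover} gives $V^\ast-2\bar r_n\le\ell\le V^\ast$. It is plausible, so $\wh m\le\bar m$. Every $\pi\in\wh\Pi_b$ then satisfies $V(\pi)+2\bar r_n\ge\ell$, so $\Reg(\pi)\le4\bar r_n$. Since $q\in\calE_b(\bar m)$, we also have $|\wt\theta-\theta^\ast|\le3\bar r_n$.

\emph{Part 3.} By (F1), we can partition $\Pi$ into finitely many fixed cells of $d$-diameter at most $\delta/2$. For a cell $\calC$, define
\[
g_t(\calC,m):=\inf\{\Reg(\rho):\rho\in\calC\cap\calE_t(m)\},\qquad\inf\emptyset:=\infty.
\]
This sequence is nondecreasing in $t$ and does not involve $n$. So it is either identically zero or eventually bounded below by a positive number. There are finitely many pairs $(\calC,m)$ with $m\le\bar m$. Hence, almost surely, for all large $n$ and all such pairs,
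\[
g_b(\calC,m)\le4\bar r_n\quad\Longrightarrow\quad g_t(\calC,m)=0\ \text{ for all }t.
\]

Let $\pi\in\wh\Pi_b$ lie in the cell $\calC$. By Part 2 and this implication, $g_n(\calC,\wh m)=0$. An implausible policy $\rho$ has $V(\rho)\le\wh V(\rho)+r(\rho)<V^\ast$, and $\wh V+r$ takes finitely many values. So all policies with sufficiently small regret are plausible. We can thus choose a plausible $\rho\in\calC\cap\calE_n(\wh m)$ with $\Reg(\rho)\le1/b$.

Let $\pi^\dagger\in\wh\Pi_b$ represent the labeling of $\rho$. Then $d_b(\rho,\pi^\dagger)=0$, so (F2) gives $d(\rho,\pi^\dagger)\le CL/b$. This yields the claimed bounds on $d(\pi,\pi^\dagger)$ and $\Reg(\pi^\dagger)$. By (F2) again, $\rho$ and $\pi^\dagger$ disagree in at most $CL^3$ of the $n$ rounds, all of them after round $b$. Since $H(u)\ge CL^3$ for $u\ge b$, we conclude that $\pi^\dagger\in\calE_n(\wh m+1)$.
\end{proof}

\begin{lemma}[The Scale]\label{lem:scale}
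\leavevmode
\begin{enumerate}
\item We have $B_t\le32K^2$, so $B_t$ takes at most $CL$ values. If $B_t$ is constant on an interval $I\subset(b,n]$ and $f\in\wh\Pi_{\max I-1}\cup\{q\}$, then $\sum_{t\in I}\phi_t(f)\le2(|I|+b)$. Consequently, for $b<\tau\le n$,
\begin{equation}\label{eq:budget}
\sum_{s=b+1}^\tau\phi_s(f)\le T_\tau:=2\tau+Cn/L\qquad\text{for all }f\in\wh\Pi_\tau\cup\{q\}.
\end{equation}
\item W.h.p., $B_n\le8\bar mn^\alpha$.
\item For all $t$ and $f$, $w_t\chi_t(f)\le\varepsilon_n\phi_t(f)$, where $\varepsilon_n=O_\P(1/(L\sqrt n))$.
\end{enumerate}
\end{lemma}

\begin{proof}
We use that $\psi(1/4)<1/2$ and that $\psi(u)\le L^3u$ for $u\le K$.

\emph{Part 1.} Every $B\ge16K^2$ passes the test \eqref{eq:test}. Split $I$ into $\lceil|I|/b\rceil$ blocks of at most $b$ rounds. In a block ending at $t$, all terms but the last appear in the test that defines $B_t$, so they sum to at most $b$. The last term is at most $\psi(K)\le b$.

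\emph{Part 2.} Suppose $\wh m\le\bar m$, and let $B\ge4\bar mn^\alpha$. Every $f$ in \eqref{eq:test} lies in $\calE_{t-1}(2\bar m)$. A round with $R_s(f)\le2\bar mn^\alpha$ contributes at most $\psi(1/2)<0.9$. There are at most $C\bar mn^{(1+\alpha)/2}/L^4$ other rounds, and each contributes at most $\psi(K/\sqrt B)\le Ln^{(1-\alpha)/2}$. Their total is at most $C\bar mn/L^3$, which is below $b/10$ w.h.p. So $B$ passes every test.

\emph{Part 3.} If $\chi_t(f)=1$, then $\phi_t(f)=\psi(Kw_t)\ge Kw_t\log^3(e+Kw_n)$. Take $\varepsilon_n^{-1}:=K\log^3(e+Kw_n)$. By Part 2 and $\alpha<1$, this is at least $cKL^3=cL\sqrt n$ w.h.p.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:regret}]
For $\tau\in\calT$, put $W_\tau:=\sum_{s=b+1}^\tau w_s$ and write
\begin{equation}\label{eq:Z}
F_\tau(\pi)=W_\tau V(\pi)+Z_\tau(\pi)-\sum_{s=b+1}^\tau w_s\mu_s(\pi)\chi_s(\pi).
\end{equation}
This defines the noise $Z_\tau$. By Lemma~\ref{lem:scale}, the last sum is $O_\P(\sqrt n/L)$, uniformly over $\tau$ and $\pi\in\wh\Pi_\tau$. On the event that $\wh\Pi_n\neq\emptyset$, let
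\[
D_\tau:=\max_{\pi\in\wh\Pi_\tau}\ \min_{\rho\in\wh\Pi_n}\big|F_\tau(\pi)-F_\tau(\rho)+W_\tau\Reg(\pi)\big|.
\]
Fix $i\ge1$, take $\delta$ from Proposition~\ref{prop:chain} below, and choose $\rho=\pi^\dagger$ from Lemma~\ref{lem:anchor}. Since $W_\tau\Reg(\pi^\dagger)\le CL^3$, we obtain w.h.p.
\[
D_\tau\le\Delta_\tau(\delta)+O_\P(\sqrt n/L),\qquad
\Delta_\tau(\delta):=\max_{\pi,\rho\in\wh\Pi_\tau:\ d(\pi,\rho)\le\delta}|Z_\tau(\pi)-Z_\tau(\rho)|,
\]
uniformly in $\tau$. We have $|\calT|\le C\log L$ and $\sum_{\tau\in\calT}\sqrt\tau\le C\sqrt n$. Proposition~\ref{prop:chain} therefore gives $\E[\1_\Omega\sum_\tau\Delta_\tau(\delta)]\le(C2^{-i}+o(1))\sqrt n$. As $i$ is arbitrary, Markov's inequality yields
\begin{equation}\label{eq:D}
\sum_{\tau\in\calT}D_\tau=o_\P(\sqrt n).
\end{equation}

Let $t$ belong to the epoch that follows $\tau$. Then $\wh\pi_t\in\wh\Pi_\tau$, and $F_\tau(\wh\pi_t)\ge F_\tau(\rho)-\eta$ for all $\rho\in\wh\Pi_n$. Hence $W_\tau\Reg(\wh\pi_t)\le D_\tau+\eta$. The weights are nonincreasing and $\tau\ge2b$, so their sum over the epoch is at most $\tau w_\tau\le2W_\tau$. Thus
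\[
\sum_tw_t\Reg(\wh\pi_t)\le2\sum_{\tau\in\calT}(D_\tau+\eta)=o_\P(\sqrt n).\qedhere
\]
\end{proof}

The bound \eqref{eq:budget} concerns one policy at a time. The logging rule could assign small propensities to each evaluated policy in turn, so the sequence $(\wh\pi_t)$ needs its own argument. This is the purpose of the rounding and the random ordering.

\begin{lemma}[The Evaluated Sequence]\label{lem:switch}
We have $\sum_t\{\phi_t(\wh\pi_t)+\phi_t(q)\}=O_\P(n)$ and $\sum_tw_t\{\chi_t(\wh\pi_t)+\chi_t(q)\}=o_\P(\sqrt n)$.
\end{lemma}

\begin{proof}
Condition on the data, and suppose $\wh\Pi_n\ne\emptyset$. The sets $\wh\Pi_t$ and the objectives $F_\tau$ are then fixed, while the ordering is still uniform. In the epoch that follows $\tau$, the value $\max_{\wh\Pi_{t-1}}\lfloor F_\tau/\eta\rfloor$ is nonincreasing in $t$. It takes at most $2+D_\tau/\eta$ values, because $\max_{\wh\Pi_\tau}F_\tau-\max_{\wh\Pi_n}F_\tau\le D_\tau$. By \eqref{eq:D}, the rounds split into $O_\P(L)$ stretches on which the epoch and this value are constant.

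During a stretch, the set of maximizers can only shrink. List its initial members in decreasing order of the time at which they leave it. The $j$th member can be selected only if it precedes the first $j-1$ in the random ordering, which has probability $1/j$. Once selected, it is kept until it leaves or the stretch ends. So the expected number of selections in a stretch is at most $1+\log|\wh\Pi_b|\le CL$.

It follows that $(2b,n]$ splits into $O_\P(L^2)$ intervals on which $(\wh\pi_t,B_t)$ is constant. Part 1 of Lemma~\ref{lem:scale} bounds the first sum by $4\{n+b\,O_\P(L^2)\}=O_\P(n)$. Part 3 then bounds the second.
\end{proof}

\section{A Uniform Martingale Bound}

The set $\wh\Pi_\tau$ depends on the noise, so we cannot chain along nets of this set. We use nets of all of $\Pi$ instead. Their elements may be poorly explored, and we truncate them at a level that grows along the chain.

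\begin{prop}\label{prop:chain}
For every $i\ge1$ there is $\delta>0$ such that, for all large $n$ and all $\tau\in\calT$,
\[
\E[\1_\Omega\,\Delta_\tau(\delta)]\le C\big(2^{-i}\sqrt\tau+\sqrt{n/L}\big).
\]
The constant $C$ does not depend on $i$, and an empty maximum is taken to be zero.
\end{prop}

\begin{proof}
Let $a_j:=2^{2^j}$ and $\delta:=a_i^{-4}/4$. On $\Omega$, for large $n$, $d(\pi,\rho)\le\delta$ implies $d_\tau(\pi,\rho)\le a_i^{-4}$. By \eqref{eq:Z}, $Z_\tau=M+S$, where
\[
M(\pi):=\sum_{s=b+1}^\tau y_s(\pi),\qquad S(\pi):=\sum_{s=b+1}^\tau w_s\{\mu_s(\pi)-V(\pi)\},
\]
and $y_s(\pi):=w_s\{\wt Y_s(\pi)-\E[\wt Y_s(\pi)\mid\calH_{s-1}]\}$.

\paragraph{The covariate term.}
The weights are nonincreasing and at most one. Summation by parts therefore bounds $|S(\pi)-S(\rho)|$ by
\[
2\max_{u\le\tau}\Big|\sum_{s\le u}\{\mu_s(\pi)-\mu_s(\rho)-V(\pi)+V(\rho)\}\Big|,
\]
which involves only the i.i.d.\ covariates. Let $\wh\delta:=\sup_{d(\pi,\rho)\le\delta}d_\tau(\pi,\rho)$, and note that $|\mu_s(\pi)-\mu_s(\rho)|\le\1\{\pi(X_s)\ne\rho(X_s)\}$. Apply symmetrization, L\'evy's maximal inequality, and Dudley's bound \cite{vw}, using (F1). The expected supremum of the display over pairs with $d(\pi,\rho)\le\delta$ is at most
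\[
C\sqrt\tau\ \E\int_0^{\wh\delta^{1/2}}\sqrt{\log(e/\epsilon)}\,d\epsilon\le C\sqrt\tau\ \E\,\wh\delta^{1/4}\le C\sqrt\tau\,(2^{-i}+1/n).
\]

\paragraph{The martingale term.}
Condition on all covariates. Let $u_s(\pi):=R_s(\pi)/B_s$ if $\chi_s(\pi)=0$, and $u_s(\pi):=0$ otherwise. This quantity is $\calH_{s-1}$-measurable, and
\[
|y_s(\pi)|\le K,\qquad \E[y_s(\pi)^2\mid\calH_{s-1}]\le u_s(\pi)\le K,\qquad \psi(u_s(\pi))\le\phi_s(\pi).
\]
Both $y_s(\pi)$ and $u_s(\pi)$ depend on $\pi$ only through $\pi(X_s)$. Define the martingales
\[
M^j(\pi):=\sum_{s=b+1}^\tau y_s(\pi)\1\{u_s(\pi)\le a_j\}.
\]
Let $\calN_j$ be an $a_j^{-4}$-net of $\Pi$ for $d_\tau$ that depends only on the covariates and has $\log|\calN_j|\le C2^j$. Let $J$ be the least index with $a_J\ge n$, so that $2^J\le CL$. If $\pi_J\in\calN_J$ is closest to $\pi$, the two policies agree on $X_1,\dots,X_\tau$. Hence $M^J(\pi_J)=M(\pi)$.

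Suppose that $\rho\in\calN_j$ and $\rho'\in\calN_{j+1}$ both lie within $2a_j^{-4}$ of some $\pi\in\wh\Pi_\tau$. We bound the predictable variation of $M^{j+1}(\rho')-M^j(\rho)$ pathwise. By \eqref{eq:budget}, the rounds in which all three policies agree contribute at most
\[
\sum_{s=b+1}^\tau u_s(\pi)\1\{u_s(\pi)>a_j\}\le T_\tau/\log^3a_j.
\]
There are at most $4a_j^{-4}\tau$ other rounds, and each contributes at most $4a_{j+1}=4a_j^2$. The total is at most $v_j:=C8^{-j}T_\tau$.

Let $\Lambda_j$ be the largest value of $|M^{j+1}(\rho')-M^j(\rho)|$ over the pairs in $\calN_j\times\calN_{j+1}$ whose predictable variation is at most $v_j$. By (F3),
\[
\E\Lambda_j\le C\big(2^{-j}\sqrt{T_\tau}+2^jK\big).
\]
Now let $\pi,\pi'\in\wh\Pi_\tau$ satisfy $d_\tau(\pi,\pi')\le a_i^{-4}$. Start both chains at the point of $\calN_i$ closest to $\pi$, and continue each along its own closest net points. Every link is of the kind just considered, so $|M(\pi)-M(\pi')|\le2\sum_{j=i}^{J-1}\Lambda_j$. The expectation of this bound is at most
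\[
C\big(2^{-i}\sqrt{T_\tau}+KL\big)\le C\big(2^{-i}\sqrt\tau+\sqrt{n/L}\big).\qedhere
\]
\end{proof}

\section{Additional Proofs From Section~\ref{sec:estimator}}\label{app:width}

\begin{proof}[Proof of Theorem~\ref{thm:width}]
We first check that $r(\pi)\le CL^3s_n(\pi)$. If $ns_n(\pi)/L\le b$, take $k=\lceil ns_n(\pi)/L\rceil$ in the definition of $r$. Otherwise $L^3s_n(\pi)\ge1$, and $k=1$ gives $r(\pi)\le C$.

On the event in Part 1 of Lemma~\ref{lem:anchor}, a plausible $\pi$ satisfies $\Reg(\pi)\le2r(\pi)+2r(\pi^\ast)$ for every $\pi^\ast\in\Pi^\ast$. Hence $\wh\Pi_b\subset\calK_n$ w.h.p.

Let $B\ge\max\{4M,2L^5\Xi_n(M)\}$. In \eqref{eq:test}, the rounds with $R_s(f)\le M$ contribute at most $b/2$. The others contribute at most $L^3n\,\Xi_n(M)/B\le b/2$. So $B$ passes every test, which proves the first claim. For the second, take $M=1$ and note that $ns_n(f)^2\ge1$.
\end{proof}

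\begin{proof}[Proof of Corollary~\ref{cor:rates}]
We have $R_t(\pi)\le Cn^\alpha$, so $s_n(\pi)\le Cn^{(\alpha-1)/2}$ for all $\pi$. If $\Pi$ is finite, then $\calK_n=\Pi^\ast$ for large $n$, and $L^5\Xi_n(M)\le CL^5n^{\alpha-1}J_n=o_\P(1)$.

For the second part, let $x:=\Reg(\pi)/\varrho_n$. By (F2) and \eqref{eq:margin}, at most $J_n+Cn\varrho_n^\nu x^\nu+CL$ rounds have $R_t(\pi)>M$. Thus, uniformly in $\pi$,
\[
\frac1n\sum_{t\le n}R_t(\pi)\1\{R_t(\pi)>M\}\le\wt O_\P(1)\,n^\alpha\varrho_n^\nu(1+x^\nu).
\]
Since $n^{\alpha-1}\le\varrho_n^{2-\nu}$ and $1/n\le\varrho_n^2$, we get $s_n(\pi)^2\le\wt O_\P(1)\varrho_n^2(1+x^\nu)$. For $\pi\in\calK_n$, this gives $x^2\le\wt O_\P(1)(1+x^\nu)$, and so $x=\wt O_\P(1)$ uniformly. Therefore $\Xi_n(M)=\wt O_\P(n^\alpha\varrho_n^\nu)$. This is always $\wt O_\P(n\varrho_n^2)$. When $\alpha<\nu/2$, it is $\wt O_\P(n^{\alpha-\nu/2})=o_\P(L^{-5})$. Theorem~\ref{thm:width} completes the proof.
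\end{proof}

The bounds on $B_n$ in these two proofs do not involve Step 4. They can therefore be used to check the second case of Proposition~\ref{prop:nonoise}.

\begin{proof}[Proof of Proposition~\ref{prop:nonoise}]
Here $\wh\sigma_t^2=\bar U_t$, as defined in \eqref{eq:unroll}. For $t\le3b$, we have $\bar U_t\ge n/4\ge B_t$. It remains to treat $t>3b$.

\emph{Case 1.} Since $R_t(f)\le Ct^\alpha$, we have $B_t\le Ct^\alpha$. We first show that w.h.p.\ no score is truncated after round $2b$. By \eqref{eq:moments},
\[
ct^\alpha\le\sigma_t^2(\pi)\le|\calA|\,\E[R_t(\pi)+R_t(q)\mid\calF_{t-1}].
\]
Azuma's inequality and a union bound over $\wh\Pi_b$ show that w.h.p.\ some $f\in\wh\Pi_{2b}\cup\{q\}$ has $\sum_{s=b+1}^{2b}R_s(f)\ge cb^{1+\alpha}$. Each summand is at most $Cb^\alpha$, and $\psi(u)\ge u$. So the test for $B=B_{2b+1}$ gives
\[
b\ge cb\min\{b^\alpha/B,\ K/\sqrt B\}.
\]
Hence $B_{2b+1}\ge cb^\alpha$. The truncation level is then at least $cKb^{\alpha/2}\gg n^\alpha$.

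On this event, $\E[U_s\mid\calF_{s-1}]=\sigma_s^2(\wh\pi_s)+o_\P(1)$ uniformly in $s$, by Lemma~\ref{lem:anchor}. Also $U_s\le Cn^{2\alpha}$ and $\E[U_s^2\mid\calF_{s-1}]\le Cn^{3\alpha}$. By (F3) and a union bound over $t$, replacing each $U_s$ in \eqref{eq:unroll} by its conditional mean changes $\bar U_t$ by
\[
O_\P\big(\sqrt{n^{3\alpha}L/b}+n^{2\alpha}L/b\big)=o_\P(b^\alpha),
\]
uniformly in $t$. The last $b$ terms of \eqref{eq:unroll} have total weight at least $1/2$. So w.h.p.\ $\wh\sigma_t^2\ge ct^\alpha$ for all $t$, which gives \eqref{eq:V}.

Under the additional hypothesis, $\sigma_s^2(\wh\pi_s)=(v+o_\P(1))s^\alpha$ uniformly. For fixed $\epsilon>0$, it follows that $\wh\sigma_t^2=(v+o_\P(1))t^\alpha$ uniformly over $t\ge\epsilon n$. Earlier rounds contribute at most $C(\epsilon n)^{1-\alpha/2}$ to $\sum_t\wh\sigma_t^{-1}$. Letting $\epsilon\downarrow0$ gives the formula for $\wh s_n$.

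\emph{Case 2.} If $\chi_s(\wh\pi_s)=0$ and $a=\wh\pi_s(X_s)$, then
\[
\E[U_s\mid\calH_{s-1}]\ge\Var(Y_s(a)\mid X_s)/p_s(a\mid X_s)\ge c.
\]
By Lemma~\ref{lem:switch}, the number of other rounds is $o_\P(\sqrt{nB_n})=o_\P(b)$. Since $0\le U_s/B_s\le CK^2$, (F3) with $\lambda=1/(2CK^2)$ shows that w.h.p., for every window $I\subset(2b,n]$ of length $b$,
\[
\sum_{s\in I}U_s/B_s\ge\frac12\sum_{s\in I}\E[U_s/B_s\mid\calH_{s-1}]-CK^2L\ge cb/B_n.
\]
The last step uses $K^2L=o(b)$ and $B_n=O_\P(1)$. So $\wh\sigma_t^2\ge c/B_n$ for all $t>3b$, which gives \eqref{eq:V}.
\end{proof}

\section{Proofs From Section~\ref{sec:limits}}\label{app:limits}

\begin{proof}[Proof of Theorem~\ref{thm:fail}]
Let $\calA=\{0,1\}$ and $\P(X=k)=h_k:=2^{-k}$ for $k\ge1$. Let $\Pi$ consist of $\pi_0\equiv0$ and the policies $\pi_k(x):=\1\{x=k\}$. Given $X=k$, let $Y(0)$ and $Y(1)$ be Bernoulli with means $1/2$ and $1/2-\beta_k$, where $\beta_k:=h_k^{1/\alpha}/4$. Then $\pi_0$ is the unique optimal policy, and $\Reg(\pi_k)=h_k\beta_k$.

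Put $\epsilon_t:=t^{-\alpha}$. The policy $\bar\pi_t$ learned in \cite{wbs} maximizes $\sum_{s\le t}\epsilon_s\wt Y_s(\pi;\infty)$. We log with
\[
p_t(a\mid x):=\epsilon_t/2+(1-\epsilon_t)\1\{a=\bar\pi_{t-1}(x)\}.
\]
The class is closed and satisfies Assumption~\ref{ass:vc}, the smallest propensity is $t^{-\alpha}/2$, and the outcome variances are at least $3/16$. However, $\sigma_t^2:=\sigma_t^2(\bar\pi_{t-1})$ lies in $[3/16,2]$.

Let $\bar\sigma_t$ be positive predictable estimates with $\bar\sigma_t/\sigma_t\to1$ almost surely. The studentized error in \cite{wbs} is
\[
\frac1{\sqrt n}\sum_{t\le n}\frac{\wt Y_t(\bar\pi_{t-1};\infty)-V(\bar\pi_{t-1})}{\bar\sigma_t}-\frac1{\sqrt n}\sum_{t\le n}\frac{\Reg(\bar\pi_{t-1})}{\bar\sigma_t}.
\]
The first term is a martingale whose predictable variation tends to one, so it is $O_\P(1)$. It suffices to show that $\sqrt t\,\Reg(\bar\pi_t)\to\infty$ in probability. Indeed, for each $M$, the expected fraction of $t\in(n/2,n]$ with $\Reg(\bar\pi_{t-1})<M/\sqrt n$ then tends to zero, so the studentized error tends to $-\infty$ in probability.

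Let $I_t:=\sum_{s\le t}\epsilon_s$, and let $S_t(k)$ be the objective of $\pi_k$ minus that of $\pi_0$. Its increments are bounded by $2$ and have conditional mean $-\epsilon_sh_k\beta_k$. Whichever action is greedy, their conditional second moment is $\epsilon_sh_k\{1+O(\epsilon_s+\beta_k)\}$, and it is at most $2\epsilon_sh_k$. Increments for different $k$ in the same round have product zero.

Choose $k_t$ with $h_{k_t}\asymp t^{-\alpha(1-\alpha)/2}$, and put $v_t:=h_{k_t}I_t$. Then $v_t\to\infty$ and $I_th_{k_t}\beta_{k_t}=o(\sqrt{v_t})$. For fixed $J$, the multivariate martingale central limit theorem gives
\[
\big(S_t(k_t+j)/\sqrt{v_t}\big)_{j\le J}\Rightarrow(2^{-j/2}G_j)_{j\le J},
\]
with independent standard normals $G_j$. Given $\delta>0$, choose $J$ and $x>0$ so that the maximum of the limit exceeds $x$ with probability at least $1-\delta$. The drifts are negative, so Chebyshev's inequality gives
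\[
\P\Big(\max_{k>k_t+J'}S_t(k)\ge x\sqrt{v_t}\Big)\le\sum_{k>k_t+J'}\frac{2h_kI_t}{x^2v_t}=\frac{2^{1-J'}}{x^2}.
\]
This is at most $\delta$ for a large fixed $J'$. With probability at least $1-2\delta-o(1)$, we thus have $\bar\pi_t=\pi_k$ for some $1\le k\le k_t+J'$. On that event, $\Reg(\bar\pi_t)\ge c_\delta t^{-(1-\alpha^2)/2}\gg t^{-1/2}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
\emph{The family.} The covariates are the finite binary strings ending in $1$, together with the empty string. A string of length $k\ge1$ has mass $h_k:=4^{-k}$, and the empty string has the remaining mass $1/2$. For $\omega\in\{0,1\}^{\mathbb N}$, let $\pi_\omega$ assign action $1$ to the nonempty prefixes of $\omega$ and action $0$ elsewhere. Let $\Pi:=\{\pi_\omega\}$. No two strings are shattered, so Assumption~\ref{ass:vc} holds.

Put $\beta_k:=h_k^{1/\nu-1}/4$. Under $P_\omega$, all outcomes are Bernoulli, and $Y(0)$ has mean $1/2$. At a string of length $k\ge1$, $Y(1)$ has mean $1/2+\beta_k$ if the string is a prefix of $\omega$, and $1/2-\beta_k$ otherwise. At the empty string it has mean $1/2$. Then $\pi_\omega$ is the unique optimal policy, and
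\[
V^\ast_\omega=\tfrac12+\sum_{k}\omega_kh_k\beta_k.
\]
Any other policy disagrees with $\pi_\omega$ on at most two strings of each length. If $k$ is the shortest such length, then $d\le3h_k$ and the regret is at least $h_k\beta_k=h_k^{1/\nu}/4$. This gives \eqref{eq:margin}.

For a small $\epsilon>0$, let $n_k:=\lfloor(\epsilon h_k^{1-2/\nu})^{1/(1-\alpha)}\rfloor$. Then $h_k\beta_k\asymp n_k^{-(1-\alpha)/(2-\nu)}$ as $k\to\infty$. At a string of length $k$, log action $1$ with probability $t^{-\alpha}/2$ for $t\le n_k$ and with probability $1/2$ afterwards. Call $\omega$ \emph{finite} if it has finitely many ones. For finite $\omega$, the propensities of $\pi_\omega$ are bounded away from zero.

\emph{The diagonal argument.} Suppose that $C_n$ is valid at every $\omega$ and has length $o_\P(n^{-(1-\alpha)/(2-\nu)})$ at every finite $\omega$. Start from $\omega^1:=(0,0,\dots)$. Given the finite sequence $\omega^j$, choose $k_j$ beyond its last one and so large that the event
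\[
E_j:=\big\{V^\ast_{\omega^j}\in C_{n_{k_j}},\ \ \mathrm{length}(C_{n_{k_j}})<h_{k_j}\beta_{k_j}\big\}
\]
has $P_{\omega^j}(E_j)\ge1-\gamma-1/j$. Obtain $\omega^{j+1}$ by setting coordinate $k_j$ to one, and let $\omega$ be the limit of these sequences.

The distributions $P_{\omega^j}$ and $P_\omega$ differ on at most one string of each length $l\ge k_j$, and on no shorter string. The Kullback--Leibler divergence between the laws of the first $n_{k_j}$ observations is therefore at most
\[
C\sum_{l\ge k_j}h_l\beta_l^2\sum_{t\le n_{k_j}}t^{-\alpha}\le C\,h_{k_j}^{2/\nu-1}\,n_{k_j}^{1-\alpha}\le C\epsilon,
\]
where $C$ does not depend on $\epsilon$. Since $V^\ast_\omega-V^\ast_{\omega^j}\ge h_{k_j}\beta_{k_j}$, the interval misses $V^\ast_\omega$ on $E_j$. Pinsker's inequality gives
\[
P_\omega\big(V^\ast_\omega\in C_{n_{k_j}}\big)\le\gamma+1/j+C\sqrt\epsilon.
\]
If $\epsilon$ is chosen with $C\sqrt\epsilon<1-2\gamma$, this contradicts validity at $\omega$.
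\end{proof}

\end{document}
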